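\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{Hidden states, correlations and neural spike train entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Series expansions give the entropy of an ensemble of spike trains in terms of low order correlations, but only for windows containing few spikes. We prove that correlations of a fixed order determine the entropy per spike to any prescribed accuracy, for any window, population size and temporal precision, even when an unobserved state changes the rates and correlations of all the cells from trial to trial. Within each state, we assume that conditional firing rates and conditional Fano factors are bounded above, and non-zero joint rates bounded below. The number of states, or the dimension spanned by their connected correlations, may be as large as a small power of the expected spike count. The states need not be separated, and the order does not depend on their number. Under these assumptions maximum entropy models converge uniformly, and an explicit estimator needs only polynomially many trials and operations. Some polynomial limit on the number of states is necessary.
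\end{abstract}

\maketitle

The information carried by a population of neurons is a difference of two spike train entropies. Measuring these by counting spike patterns \cite{strong} requires a number of trials that grows exponentially with the duration of the window and the number of cells. Schultz and Panzeri \cite{sp} avoided this cost by expanding the entropy in the window length, so that only firing rates and pairwise correlations had to be sampled. Their expansion requires the whole population to emit few spikes. Maximum entropy models \cite{schneidman} rest on a similar hope that low order correlations suffice, and their success with few spikes says little about larger systems \cite{roudi}. The question is whether some order of correlation, fixed in advance, remains adequate as the system grows.

Recent work on polynomial approximation under non-product measures \cite{kp,cgmv,bk} bears on this question. In particular, Baliga \cite{baliga} has shown that moments of bounded order determine a smooth density, to small relative entropy per coordinate, within a class whose covariance stays bounded under conditioning. The hypotheses of these theorems exclude collective fluctuations (mixtures with distant modes are discussed separately in an appendix of \cite{baliga}). Such fluctuations are prominent in cortex, where gain and brain state vary between trials \cite{gain}, and they generate interactions of all orders \cite{latent}. In this Letter we show that a fixed order suffices in their presence. We extend the series of \cite{sp} to a decreasing sequence of upper bounds on the entropy, and prove that it converges uniformly for mixtures of states satisfying assumptions (i)--(iv) below. For a single state the argument adapts the methods just cited. The main contribution is the passage to mixtures.

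Divide the window into bins of width $\Delta t$, and let $n$ be the total number of bins over all cells. A response is the set $X\subseteq\{1,\dots,n\}$ of bins containing a spike. Its law is $P$, and its entropy in nats is $H(P)$. The correlations of order $s$ are the numbers $\rho(B)=P(X\supseteq B)$ with $|B|=s$, and $r_i=\rho(\{i\})$. We write $A+i$ for $A\cup\{i\}$ when $i\notin A$. The thinned train $Y_p$ is obtained by detecting each spike independently with probability $p$, and has law $\pi_p$. For $q<p$ we take $Y_q$ to be a further thinning of $Y_p$.

Let $P=\langle P_\omega\rangle_\omega$ be an average over a hidden state $\omega$, with arbitrary distribution. We assume that every $P_\omega$ has the following properties, with common constants $m_i$, $M$ and $F\ge1$.

(i) \emph{Conditional rates are bounded:} $P_\omega(x+i)\le m_iP_\omega(x)$ for all $x$ and $i\notin x$. With $m_i\propto\Delta t$, this is a uniform version of the assumption in \cite{sp} that spikes do not lock with infinite precision. Put $\Lambda=\sum_im_i$.

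(ii) \emph{Possible patterns are not too rare:} every $r_i$ is positive, and every non-zero $\rho(B)$ is at least $\prod_{i\in B}(m_i/M)$. Absolute refractoriness is allowed. By (i) and (ii), the expected spike count lies between $\Lambda/M$ and $\Lambda$.

(iii) \emph{Conditional Fano factors are bounded:} for $0<p<1$, all real weights $v_j$ and every possible value of $Y_p$, the missed spikes $Z=X\setminus Y_p$ satisfy
\[
\Var\Big(\sum_{j\in Z}v_j\,\Big|\,Y_p\Big)\le F\,\E\Big(\sum_{j\in Z}v_j^2\,\Big|\,Y_p\Big).
\]
This is a form of spectral independence \cite{si,field}. It is not assumed of the mixture, whose Fano factor may be of order $\Lambda$.

The last assumption concerns the connected correlations of the states,
\begin{equation}
\kappa^\omega_s(i_1,\dots,i_s)=\frac{\partial_{i_1}\cdots\partial_{i_s}\ln G_\omega(0)}{m_{i_1}\cdots m_{i_s}},\qquad
G_\omega(z)=\E_\omega\prod_{j\in X}(1+z_j).
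\label{kappa}
\end{equation}
Thus $\kappa_2(i,j)=r_ir_j\gamma_{ij}/(m_im_j)$, with $\gamma$ the scaled correlation of \cite{sp}. We call a function of several bins a tensor, and its arguments legs. Every sum over a leg carries the weight $m_i$, so that $\|U\|^2=\sum m_{i_1}\cdots m_{i_s}U(i_1,\dots,i_s)^2$.

(iv) \emph{The states have width $d\ge1$ at order $K$:} for each $s\le K$, all the $\kappa_s^\omega$ lie within distance $d$ of one linear space of dimension at most $d$. This holds automatically if there are at most $d$ states.

Equation~(\ref{Hk}) below defines an explicit function $H_k$ of the correlations of order at most $2k+1$. It satisfies $H_0\ge H_1\ge\dots\ge H$ for every law.

\medskip
\noindent\textbf{Theorem.} \emph{For all $\epsilon>0$, $M$ and $F$ there are an integer $K$ and an exponent $b>0$ with the following property. If every $P_\omega$ satisfies (i)--(iii), and (iv) holds at order $K$ with $d\le\max(1,\Lambda^b)$, then}
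\begin{equation}
H(P)\le H_K(P)\le H(P)+\epsilon\Lambda .
\label{main}
\end{equation}

The correlations entering $H_K(P)$ are those of the pooled trials, with no state labels. Any law sharing them has entropy at most $H(P)+\epsilon\Lambda$. In particular, the maximum entropy model $Q$ of order $2K+1$ has relative entropy $D(P\|Q)=H(Q)-H(P)\le\epsilon\Lambda$ \cite{csiszar}. If the assumptions hold for the total ensemble and for the ensemble at each stimulus, with the same constants, then using $H_K$ for the total and noise entropies gives the mutual information to within $\epsilon\Lambda$.

Several standard models satisfy (iii), even when the detection probability $p_j$ varies between bins. Independent groups of bins with at most $F$ spikes each do so by the Cauchy--Schwarz inequality. For a law with downward closed support, put $b_j=P(x+j)/P(x)$. Consider the matrix, indexed by bins with $b_j>0$, that has zero diagonal and entries $[P(x+j+l)/P(x)-b_jb_l]/\sqrt{b_jb_l}$. If its eigenvalues are at most $1-1/F$ for every $x$, then (iii) follows from Theorem~1.14 of \cite{field}. This covers weak interactions of any order. For strong shared input, let the bins fire independently given probabilities $\xi\in[\xi_0,\xi_1]^n$, $\xi_1\le\frac12$, drawn from a Gaussian of covariance at most $\sigma^2I$ conditioned on this box. Observing the thinned train multiplies the density of $\xi$ by affine factors. The conditional probability of a missed spike in bin $j$ is $\mu=(1-p_j)\xi_j/(1-p_j\xi_j)$, and $\mu'^2\le2\mu/\xi_0$. The Brascamp--Lieb inequality \cite{bl} therefore gives $F=1+2\sigma^2/\xi_0$.

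Assumption (iv) admits continuous states. Take any of these models obeying (i) and (ii), and transmit a spike in bin $i$ with probability $g_i=\sum_{a=1}^Jw_{ia}\omega_a\in[g_0,1]$, where $g_0>0$. This shared gain model satisfies (i)--(iii) in each state, with $M/g_0$ in place of $M$. Since $\kappa_s$ is multiplied by $g_{i_1}\cdots g_{i_s}$, the width is at most $J^K$. The theorem thus allows up to $\Lambda^{b/K}$ fluctuating gains.

We now construct $H_k$. Write a dot for $p\,\partial/\partial p$. Any signed measure $h$ thinned to level $p$ obeys
\begin{equation}
\dot h(A)=|A|h(A)-\sum_{j\notin A}h(A+j).
\label{flow}
\end{equation}
For $0<p<1$, let $\mu_i(A)=\pi_p(A+i)/p$ if $i\notin A$, and $\mu_i(A)=0$ otherwise. This is the thinning of the measure $x\mapsto P(x+i)$. The conditional rate $u_i=\mu_i(Y_p)/\pi_p(Y_p)$ is therefore a martingale in $p$, with mean $r_i$. It is always at most $1/(1-p)$, and under (i) at most $m_i$. Equation~(\ref{flow}) gives $dH(\pi_p)/dp=-\sum_i\E[u_i\ln(pu_i)]$, whence
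\begin{equation}
H=\sum_ir_i(1-\ln r_i)-\sum_i\int_0^1\E\big[u_i\ln(u_i/r_i)\big]\,dp .
\label{exact}
\end{equation}
Identities of this kind are familiar for Poisson channels \cite{poisson}.

For $c>0$ and a function $f$ of $Y_p$, define the risk
\begin{equation}
R_i(f)=\E\Big[f^2+\frac{u_i}{c}(1-f)^2\Big]
=\E\frac{u_i}{u_i+c}+\E\Big[\Big(1+\frac{u_i}c\Big)\Big(f-\frac{u_i}{u_i+c}\Big)^2\Big].
\label{risk}
\end{equation}
Let $R_{i,k}$ be its minimum over polynomials of degree at most $k$ in the spike indicators, and $R_{i,\infty}=\E[u_i/(u_i+c)]$ its unrestricted minimum. Set
\begin{equation}
H_k=\sum_ir_i(1-\ln r_i)-\sum_i\int_0^1\!dp\int_0^\infty\!dc\,\Big[\frac{r_i}{r_i+c}-R_{i,k}\Big].
\label{Hk}
\end{equation}
Since $\int_0^\infty[u/(u+c)-u/(1+c)]\,dc=-u\ln u$, Eq.~(\ref{exact}) says that $H_\infty=H$. So $H_k$ decreases to $H$. The same integral shows that
\begin{equation}
H_k=\sum_i\Big\{r_i+\iint\Big[R_{i,k}-\frac{r_i}{1+c}\Big]dc\,dp\Big\}.
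\label{concave}
\end{equation}
This is concave in $P$, because $R_i(f)$ is linear in $P$. Integrals of least squares problems were used to bound divergences by Bach \cite{bach}, and to approximate entropies from moments by Alghamdi and Calmon \cite{ac}.

For an explicit form, put $\rho_i(B)=\rho(B+i)$ if $i\notin B$, and zero otherwise. Then $R_{i,k}=(r_i-g^{\top}A^{+}g)/c$, where $A^+$ is the pseudoinverse and, for $|B|,|B'|\le k$,
\[
g_B=p^{|B|}\rho_i(B),\qquad A_{BB'}=p^{|B\cup B'|}\big[\rho_i(B\cup B')+c\,\rho(B\cup B')\big].
\]

The short-window series is recovered as follows. Assume (i), and write $c=m_i\beta$. Then
\begin{equation}
\frac{r_i}{m_i+c}\le R_{i,\infty}\le R_{i,k}\le\frac{r_i}{r_i+c},\qquad
\frac{r_i}{r_i+c}-\frac{r_i}{m_i+c}\le\frac1{(1+\beta)^2}.
\label{range}
\end{equation}
The function $u_i/(u_i+c)$ takes values in $[0,1/(1+\beta)]$. Truncating its multilinear expansion at degree $k$ is exact when $|Y_p|\le k$, and otherwise errs by at most $3^{|Y_p|}/(1+\beta)$. As $P(x)\le\prod_{j\in x}m_j$, we obtain $R_{i,k}-R_{i,\infty}\le\delta/[\beta(1+\beta)]$ with $\delta=\sum_{j>k}(9\Lambda)^j/j!$. Now
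\[
\int_0^\infty\min\Big\{1,\frac{\delta}{\beta(1+\beta)}\Big\}d\beta\le\Psi(\delta):=\delta+\delta\ln(1+1/\delta),
\]
so
\begin{equation}
H_k-H\le\Lambda\,\Psi\Big(\sum_{j>k}\frac{(9\Lambda)^j}{j!}\Big).
\label{short}
\end{equation}
Here $H_0$ is exactly the first order entropy of \cite{sp}. Since $H_1-H=O(\Lambda^3\ln(1/\Lambda))$ as $\Lambda\to0$, $H_1$ reproduces the second order term. Equation~(\ref{short}) also proves the theorem for bounded $\Lambda$, because mixtures inherit (i).

For large $\Lambda$, consider first a single state. Given a function $f$ of $Y_p$ and $q\le p$, put $f_q=\E(f|Y_q)$ and $V_f(q)=\E f_q^2$. At level $q$ define $D_jf(A)=f(A+j)-f(A)$ and
\begin{gather*}
\cU f(A)=\sum_{j\notin A}\frac{\pi_q(A+j)}{\pi_q(A)}D_jf(A),\qquad
\cD f(A)=\sum_{j\in A}\big[f(A\setminus\{j\})-f(A)\big],\\
\cE(f,g)=\sum_{A,\,j\notin A}\pi_q(A+j)\,D_jf(A)\,D_jg(A)=-\E[f\,(\cU+\cD)g].
\end{gather*}
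Applying Eq.~(\ref{flow}) to $\pi_q$ and $\pi_qf_q$ gives $\dot f_q=-\cU f_q$ and $(\E f_qg_q)^{\textstyle\cdot}=\cE(f_q,g_q)$. The following lemma is a thinning counterpart of the decay estimates of \cite{kp,cgmv,bk}.

\medskip
\noindent\textbf{Lemma 1.} \emph{Assume (iii), let $p\le1-\eta$ with $\eta>0$, and put $a=(k+1)\eta^{F-1}$. If $g$ is orthogonal in $L^2(\pi_p)$ to all polynomials of degree at most $k$, then $\cE(g_q,g_q)\ge aV_g(q)$ for $0<q\le p$. Hence $V_g(q)\le(q/p)^aV_g(p)$.}

\emph{Proof.} Take $g\ne0$. Thinning is injective on signed measures, so $g_q\ne0$. Abbreviate $g_q$ to $g$ and $\cE(g,g)$ to $\cE$, and put $v_j=D_jg(A)$ and $e=D_lD_jg(A)$. Let $\sum'$ run over $A$ and ordered pairs $j\ne l$ outside $A$, with weight $\pi_q(A+j+l)$. Equation~(\ref{flow}) and the definitions give
\begin{align*}
\dot\cE&=\cE+{\sum}'(2v_je+e^2)-2\cE(g,\cU g),\\
\cE(g,\cU g)&={\sum}'v_j(v_l+e)-\E(\cU g)^2,\\
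-\cE(g,\cD g)&=\cE+{\sum}'(v_j+e)e .
\end{align*}
Combining these,
\[
\dot\cE=\E[(\cU+\cD)g]^2-\Big[{\sum}'v_jv_l-\E(\cU g)^2\Big].
\]
The first term is at least $\cE^2/V_g$ by the Cauchy--Schwarz inequality. For $B$ disjoint from $A$,
\[
\pi_q(A\cup B)/\pi_q(A)=[q/(1-q)]^{|B|}\,P(Z\supseteq B\,|\,Y_q=A).
\]
The bracket is therefore $[q/(1-q)]^2$ times the average of $\Var(\sum_Zv_j|Y_q)-\E(\sum_Zv_j^2|Y_q)$. By (iii) it is at most $(F-1)q\,\cE/(1-q)$. It follows that $\nu(q)(1-q)^{1-F}$ is non-decreasing, where $\nu=\cE/V_g=qV_g'/V_g$.

Finally, $\pi_qg_q(A)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}(q/p)^{|B|}\E[g_p\,1_{Y_p\supseteq B}]$, and the terms with $|B|\le k$ vanish. Since $\pi_q(A)\sim q^{|A|}\rho(A)$, the rational function $V_g$ is $O(q^{k+1})$ as $q\to0$. Hence $\nu(0^+)\ge k+1$.\done

\medskip
Let $g$ be the residual of $f$ after projection onto polynomials of degree at most $k$, and put $w(q)=(q/p)^{a/2}$. Lemma~1 gives $\int_0^pV_g'/w\,dq\le2V_g(p)$. Also $V_g(p)=\E fg\le\int_0^p(V_f'V_g')^{1/2}dq$. By the Cauchy--Schwarz inequality,
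\[
\E g^2\le2\int_0^pw\,dV_f=2\int_0^p\E(f-f_q)^2\,dw(q).
\]
Take $f=\chi(u_i)$ with $\chi(u)=u/(u+c)$. This function obeys
\[
[\chi(u')-\chi(u)]^2\le\frac{c(u'-u)^2}{(u+c)^2(u'+c)}=\chi(u)+\chi'(u)(u'-u)-\chi(u').
\]
As $u_i$ is a martingale, $\E(f-f_q)^2\le R_{i,\infty}(q)-R_{i,\infty}(p)$. Thus $\E g^2\le-2\int_0^pw\,dR_{i,\infty}(q)$. We integrate over $p$, as is done over Gaussian noise levels in \cite{baliga}. Using $\int_q^1(q/p)^{a/2}dp\le2/a$ and Eqs.~(\ref{risk}) and (\ref{range}), we find
\[
\int_0^{1-\eta}(R_{i,k}-R_{i,\infty})\,dp\le\frac{4/a}{\beta(1+\beta)}.
\]
The range $p>1-\eta$ is bounded by Eq.~(\ref{range}). For each state, therefore,
\begin{equation}
H_k(P_\omega)-H(P_\omega)\le\Lambda\Big[\eta+\Psi\Big(\frac{4\eta^{1-F}}{k+1}\Big)\Big].
\label{single}
\end{equation}

Equation~(\ref{single}) cannot simply be averaged over $\omega$, since the concavity of $H_k$ points the wrong way. A polynomial which predicts well in one state may have mean square as large as a power of $\Lambda$ in another. We shall construct polynomials which predict well in all states at once.

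Assume $\epsilon\le1$, put $\eta=\epsilon/8$, and fix $k$ so that the right side of Eq.~(\ref{single}) is at most $2\eta\Lambda$. Fix $p\in[\eta,1-\eta]$ and $\beta\in[\eta,1/\eta]$. We claim that there are $K$, $b$ and $\Lambda_0\ge1$, depending only on $\epsilon,M,F$, for which the following holds. Whenever $\Lambda\ge\Lambda_0$ and $d\le\Lambda^b$, there are polynomials $Q_i$ of degree at most $K$ with
\begin{equation}
\sum_im_i\big[R_i^\omega(Q_i)-R^\omega_{i,k}\big]\le2\eta^2\Lambda\qquad\text{for every }\omega .
\label{claim}
\end{equation}
This implies the theorem. Indeed, by Eq.~(\ref{concave}),
\[
H_K(P)-\langle H_k(P_\omega)\rangle_\omega=\sum_im_i\iint\big[R_{i,K}-\langle R_{i,k}^\omega\rangle_\omega\big]\,d\beta\,dp .
\]
Since $R_{i,K}\le\langle R_i^\omega(Q_i)\rangle_\omega$, the stated range of $p$ and $\beta$ contributes at most $2\eta\Lambda$. By Eq.~(\ref{range}) the rest contributes at most $4\eta\Lambda$. Equation~(\ref{single}) and $\langle H(P_\omega)\rangle_\omega\le H(P)$ then give Eq.~(\ref{main}). To cover $\Lambda<\Lambda_0$ we enlarge $K$ and use Eq.~(\ref{short}).

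In proving the claim, $C$ denotes constants depending only on $\eta,M,F$ and the degrees involved. Identify a symmetric tensor $T$ with $s$ legs with the polynomial
\[
T(z)=\frac1{s!}\sum m_{i_1}\cdots m_{i_s}\,T(i_1,\dots,i_s)\,z_{i_1}\cdots z_{i_s}.
\]
Give polynomials the inner product in which $\prod_i(\sqrt{m_i}z_i)^{\alpha_i}/\sqrt{\alpha_i!}$ are orthonormal, and let $\cF_s$ be the space of those of degree at most $s$. The polynomial and tensor norms differ by a factor $\sqrt{s!}$, which we absorb into $C$. We have $\langle T,z_{i_1}\cdots z_{i_s}\rangle=T(i_1,\dots,i_s)$. Multiplication by a homogeneous $E$ is a symmetrised tensor product, and its adjoint $E^*$ is contraction with $E$, both up to combinatorial factors. In bounded degree both have norm at most $C\|E\|$.

Let $\phi(z)=\ln G_\omega(pz)$. Its homogeneous parts are the tensors $p^s\kappa_s^\omega$, which still satisfy (iv), and which we now rename $\kappa_s^\omega$. Working with formal power series, define
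\[
e_z(y)=e^{-\phi(z)}\prod_{j\in y}(1+z_j),\qquad W_\omega T(y)=\langle T,e_z(y)\rangle .
\]
If $T$ is homogeneous of degree $s$, then $W_\omega T$ is a polynomial in the spike indicators with leading part $\sum_{B\subseteq y,|B|=s}T(B)$. It is an Appell polynomial, centred for the state $\omega$. Such polynomials are used for clustering in \cite{liuli}. We drop $\omega$ while it is fixed.

\medskip
\noindent\textbf{Lemma 2.} \emph{For $T\in\cF_s$, $\E(WT)^2\le C\|T\|^2$. Conversely, every polynomial $f$ of degree at most $s$ equals $WT$ almost surely for some $T\in\cF_s$ with $\|T\|^2\le C\,\E f^2$.}

\emph{Proof.} Let $T$ be homogeneous of degree $s\ge1$. Then $\E WT=0$, because $\E e_z=1$. Also $D_je_z=z_je_z$, so $D_jWT=W[T(j,\cdot)]$. Lemma~1 with $k=0$, together with (i), gives
\[
\E(WT)^2\le\eta^{1-F}\sum_jm_j\,\E\big(W[T(j,\cdot)]\big)^2 .
\]
The first statement follows by induction.

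For the second, write $f=\sum_Bf_B1_{y\supseteq B}$, summing over $B$ with $\rho(B)>0$. Given $X$, the detections are independent, so $\E f^2\ge[p(1-p)]^s\sum_{|B|=s}\rho(B)f_B^2$. By (ii), the symmetric tensor $T$ with entries $f_B$ for $|B|=s$, and zero elsewhere, has $\|T\|^2\le C\,\E f^2$. Now apply induction to $f-WT$, which has lower degree.\done

\medskip
The next step is to show that no single collective variable has much weight in the predictors for many bins. Call a tensor \emph{$\tau$-tame} if

(a) fixing any non-empty set of its legs at any values leaves a tensor of norm at most $\tau$, and

(b) for every division of its legs into two non-empty sets, it has operator norm at most $\tau$ as a map from one set to the other.

\noindent By (a), its norm is at most $\tau\sqrt\Lambda$. A \emph{join} of two tensors is
\[
(U\star V)(x,x',t)=\sum_y m^y\,U(x,t,y)\,V(x',t,y),
\]
where $x,x',t,y$ are groups of legs and $m^y$ is the product of the weights in $y$. We require that either $t$ is non-empty, or $x,x',y$ are all non-empty. The following bound is in the spirit of \cite{ms}.

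\medskip
\noindent\textbf{Lemma 3.} \emph{If $V$ is $\tau'$-tame then $\|U\star V\|\le\tau'\|U\|$. If also $U$ is $\tau$-tame, then $U\star V$ is $\tau\tau'$-tame.}

\emph{Proof.} For each $t$, the map $V(\cdot,t,\cdot)$ from $y$ to $x'$ has norm at most $\tau'$, by (a) if $t$ is non-empty and by (b) otherwise. This gives the first statement. The same bound holds after fixing further legs of $V$. That proves (a) for the join, since by symmetry we may assume that some fixed leg belongs to $U$.

For (b), divide the legs into inputs and outputs. If $t$ is empty, then after possibly exchanging $U$ and $V$, the group $x$ contains an input and $x'$ an output. Apply $U$ with $y$ as outputs, then $V$ with $y$ as inputs, using (b) twice.

If $t$ is non-empty and lies on one side, call that side the outputs. We may assume that $x$ contains an input. Apply $U$ with $t,y$ as outputs, using (b), and then $V$ at each fixed $t$, using (a).

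If $t=(t_1,t_2)$ meets both sides, pair the join with test tensors $f$ and $g$ on the two sides. Writing subscripts for fixed legs, the result is at most
\[
\sum_tm^t\|U_t\|\|V_t\|\|f_{t_1}\|\|g_{t_2}\|
\le\Big(\sum_tm^t\|U_t\|^2\|f_{t_1}\|^2\Big)^{1/2}\Big(\sum_tm^t\|V_t\|^2\|g_{t_2}\|^2\Big)^{1/2}.
\]
By (a) this is at most $\tau\tau'\|f\|\|g\|$.\done

\medskip
Let $z\circ w$ have components $z_j+w_j+z_jw_j$. Then
\begin{equation}
e_ze_w=\Gamma(z,w)\,e_{z\circ w},\qquad\ln\Gamma(z,w)=\phi(z\circ w)-\phi(z)-\phi(w).
\label{gram}
\end{equation}
A power series $\Theta(z,w)$ acts as an operator by $T\mapsto\langle T(w),\Theta(z,w)\rangle$. The series $\phi(z\circ w)$ is a sum of multiples of the terms
\begin{equation}
\sum_{x',t,y}m^{x'}m^tm^y\,\kappa(x',t,y)\;z^{x'}(zw)^tw^y .
\label{term}
\end{equation}
Such a term contracts the legs $y$ of $T$, retains the legs $t$, and creates the legs $x'$.

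\medskip
\noindent\textbf{Lemma 4.} \emph{Every $\kappa_s^\omega$ is $C$-tame.}

\emph{Proof.} Put $G=e^\phi$, which is affine in each variable. For a set $B$ we have $\partial^BG/G=\E[g_Be_z]$, where $g_B(y)=\pi_p(y\cup B)/\pi_p(y)$ for $y$ disjoint from $B$, and $g_B(y)=0$ otherwise. By (i), $g_B\le m^B$. By Lemma~2 and duality, each homogeneous part of $\partial^BG/G$ has norm at most $Cm^B$. A derivative $\partial_{i_1}\cdots\partial_{i_l}\phi$ is a linear combination of products of such ratios, one product for each partition of the indices. Dividing by $m_{i_1}\cdots m_{i_l}$ proves (a).

Call a series in $z,w$ bounded if each bihomogeneous part has operator norm at most $C$. Products of bounded series are bounded, since multiplication is a tensor product followed by symmetrisation. By Lemma~2, $\Gamma=\E e_ze_w$ is bounded. Its constant term is 1, so $\ln\Gamma$ is bounded too. A term (\ref{term}) with $t$ non-empty is block diagonal in $t$, and is bounded by (a). Removing these terms from $\ln\Gamma$ leaves $\phi(z+w)-\phi(z)-\phi(w)$, whose boundedness is (b).\done

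\medskip
We can now express good predictors in each state by a common formula. Put $a_i=\partial_i\phi/(pm_i)=\E[u_ie_z]/m_i$. By Eq.~(\ref{gram}), for $T\in\cF_k$,
\[
R_i(WT)=\frac{r_i}{c}-\frac2\beta\langle T,a_i\rangle+\langle T,\Theta_iT\rangle,\qquad
\Theta_i=\Gamma(z,w)\Big[1+\frac{a_i(z\circ w)}{\beta}\Big],
\]
where $a_i$ and $\Theta_i$ are truncated to $\cF_k$. Since $\E f^2\le R_i(f)$ and $R_{i,k}\le1$, Lemma~2 provides a minimiser $T_i^\circ$ with $\|T_i^\circ\|\le C$. It also gives $0\le\Theta_i\le C_0$, with $C_0$ independent of $i$ and $\omega$.

Starting from zero, take $\ell$ gradient steps $T\mapsto T-(\Theta_iT-a_i/\beta)/C_0$, and call the result $T_i^\omega$. Its excess risk is $\langle T_i^\circ,\Theta_i(1-\Theta_i/C_0)^{2\ell}T_i^\circ\rangle\le C/\ell$. Fix $\ell$ so that
\begin{equation}
R_i^\omega(W_\omega T_i^\omega)\le R_{i,k}^\omega+\eta^2 .
\label{gd}
\end{equation}

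Regard the family $\mathbf T^\omega=(T_i^\omega)_i$ as a collection of tensors with an extra root leg $i$, so that $\|\mathbf T\|^2=\sum_im_i\|T_i\|^2$. Expand $\Theta_i$ into products of terms (\ref{term}). The factors act on disjoint groups of legs, and each acts by a join. Indeed, a factor from $a_i$ shares the root. A factor from $\ln\Gamma$ has either $t$ non-empty, or both $x'$ and $y$ non-empty, and in the latter case the root belongs to $x$.

Consequently $\mathbf T^\omega=\mathbf T(\kappa^\omega)$ for a map $\mathbf T$ which does not depend on $\omega$. It is a bounded linear combination of iterated joins, symmetrised in the non-root legs. Each involves at most $L$ of the tensors $\kappa_1,\dots,\kappa_{2k+1}$, where $L$ depends only on $k$ and $\ell$. We set
\[
K=k+(2k+1)L .
\]
Suppose that the tensors in $\kappa$ and $\kappa'$ are $\tau$-tame, with $\tau\ge1$. Lemma~3 shows that $\mathbf T(\kappa)$ is $C\tau^L$-tame. Changing one factor at a time, it also gives
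\begin{equation}
\|\mathbf T(\kappa)-\mathbf T(\kappa')\|\le C\tau^L\max_s\|\kappa_s-\kappa'_s\| .
\label{lip}
\end{equation}
For any $\tau$-tame family $\mathbf T$ and any $E$ without constant term, property (b) with the root among the outputs gives
\begin{equation}
\|E^*\mathbf T\|\le C\tau\|E\| .
\label{nohub}
\end{equation}
Neither bound contains $\Lambda$, whereas $\|\mathbf T\|$ may be of order $\sqrt\Lambda$.

A tame tensor of large norm has, once normalised, small operator norms in (b). Orthogonal tensors of this kind behave like independent coordinates, as in the central limit theorem for Wiener chaos \cite{np}. We need an exact consequence, which follows from the argument used for the $\bar\partial$ equation \cite{hormander}.

\medskip
\noindent\textbf{Lemma 5.} \emph{Let $E_1,\dots,E_h$ be orthonormal homogeneous polynomials of degrees $1\le s_a\le K$, whose operator norms in (b) are at most $\delta$. Suppose that $h\delta$ is less than a suitable positive constant depending only on $K$. Let $K'\le K$, and let $v_a\in\cF_{K'-s_a}$ satisfy $E_a^*v_{a'}=E_{a'}^*v_a$ for all $a,a'$. Then there is $S\in\cF_{K'}$ with $E_a^*S=v_a$ for all $a$, and $\|S\|^2\le2\sum_a\|v_a\|^2$.}

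\emph{Proof.} Spaces of negative degree are taken to be zero. In the variables $\sqrt{m_i}z_i$, Leibniz's rule gives
\[
[E_a^*,E_{a'}]=\sum_{\alpha\ne0}\frac1{\alpha!}(\partial^\alpha E_{a'})(\partial^\alpha E_a)^* .
\]
The terms with $|\alpha|=j$ apply to a symmetric tensor the matrix obtained by contracting $j$ legs of $E_a$ with $j$ legs of $E_{a'}$. If $j=s_a=s_{a'}$, they sum to $\langle E_a,E_{a'}\rangle$. Otherwise the matrix is a product of two matrices, one of norm at most $\delta$ and the other of norm at most $C$. Hence $[E_a^*,E_{a'}]$ is within $C\delta$ of $\delta_{aa'}I$ on $\cF_K$. For any family $v$ as in the statement,
\[
\Big\|\sum_aE_av_a\Big\|^2=\sum_{a,a'}\langle v_a,[E_a^*,E_{a'}]v_{a'}\rangle+\sum_{a,a'}\langle E_{a'}^*v_a,E_a^*v_{a'}\rangle
\ge(1-Ch\delta)\sum_a\|v_a\|^2,
\]
because the second sum is a sum of squares. The $E_a^*$ commute, so $S\mapsto(E_a^*S)_a$ maps $\cF_{K'}$ into the space of such families. When $Ch\delta\le\frac12$, its adjoint is bounded below by $1/\sqrt2$. It is therefore onto, with a right inverse of norm at most $\sqrt2$.\done

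\medskip
We now use (iv). Let $\Lambda\ge1$, and write $\mathsf p$ for any quantity bounded by $Cd^C$. For each $s\le K$, project the $\kappa_s^\omega$ onto the space given by (iv). Choose states whose projections form a basis of the span of all the projections, with at least half the supremal volume. By Cramer's rule, every $\kappa_s^\omega$ is within $(2d+1)d$ of a combination of the chosen tensors with coefficients in $[-2,2]$.

An orthogonal change of coefficients makes the chosen tensors mutually orthogonal. Write them as $\sigma_aE_a$ with $\|E_a\|=1$. By Lemma~4, each $\sigma_aE_a$ is $C\sqrt d$-tame. Move those with $\sigma_a<C_1d^2$ into the remainder. Collecting all orders, we have, up to degree $K$,
\begin{equation}
\phi_\omega=\sum_a\theta_a(\omega)\,\sigma_aE_a+\Delta_\omega,\qquad|\theta_a|\le2\sqrt d,\qquad\|\Delta_\omega\|\le\mathsf p .
\label{decomp}
\end{equation}
At most $Kd$ indices remain, and the $E_a$ have operator norms at most $C/(C_1d^{3/2})$ in (b). Lemma~5 therefore applies to them if the constant $C_1$ is large enough.

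Call a remaining index \emph{large} if $\sigma_a\ge\Lambda^{1/4}$. Keeping only the large terms of Eq.~(\ref{decomp}) changes each $\kappa_s^\omega$ by at most $\mathsf p\Lambda^{1/4}$, and leaves it $\mathsf p$-tame. Substitute these terms into the map $\mathbf T$ and expand. By Eq.~(\ref{lip}),
\begin{equation}
\Big\|\mathbf T^\omega-\sum_\alpha\theta(\omega)^\alpha\,\mathbf T_\alpha\Big\|\le\mathsf p\Lambda^{1/4}.
\label{expand}
\end{equation}
Here $\alpha$ runs over at most $\mathsf p$ multi-indices with $|\alpha|\le L$, supported on large indices of degree at most $2k+1$. Each $\mathbf T_\alpha$ is $\mathsf p$-tame, has degree at most $k$, and does not depend on $\omega$.

Apply Lemma~5 at each root, with $K'=k$ and $v_a=E_a^*\mathbf T_\alpha$. By Eq.~(\ref{nohub}) the solution has norm at most $\mathsf p$. Subtracting it from $\mathbf T_\alpha$ gives a family $\mathbf S_{\alpha,0}$ with
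\[
E_a^*\mathbf S_{\alpha,0}=0\ \text{ for all }a,\qquad\|\mathbf S_{\alpha,0}-\mathbf T_\alpha\|\le\mathsf p .
\]
Next construct $\mathbf S_{\alpha,\alpha'}$ for multi-indices $\alpha'\le\alpha$, by induction on $|\alpha'|$, so that
\[
E_a^*\mathbf S_{\alpha,\alpha'}=\mathbf S_{\alpha,\alpha'-1_a}\quad\text{for all }a .
\]
Here $1_a$ is the $a$th unit multi-index, and the right side is zero when $\alpha'_a=0$. These right sides satisfy the compatibility condition of Lemma~5 by the previous step. Thus $\mathbf S_{\alpha,\alpha'}$ exists, has degree at most $k+\sum_a\alpha'_as_a\le K$, and has norm at most $\mathsf p\sqrt\Lambda$. Define
\begin{equation}
\mathbf S=\sum_\alpha\frac{\alpha!}{\sigma^\alpha}\,\mathbf S_{\alpha,\alpha},\qquad
Q_i(y)=\Big\langle S_i,\prod_{j\in y}(1+z_j)\Big\rangle .
\label{Q}
\end{equation}
The polynomials $Q_i$ do not depend on the state. In state $\omega$ they can be written as $Q_i=W_\omega(e^{\phi_\omega^*}S_i)$.

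It remains to compute $e^{\phi_\omega^*}\mathbf S$. By construction,
\[
\exp\Big(\sum_a\theta_a\sigma_aE_a^*\Big)\mathbf S
=\sum_\alpha\sum_{\alpha'\le\alpha}\frac{\alpha!\;\theta^{\alpha-\alpha'}}{(\alpha-\alpha')!\;\sigma^{\alpha'}}\,\mathbf S_{\alpha,\alpha'} .
\]
The terms with $\alpha'=0$ sum to $\sum_\alpha\theta^\alpha\mathbf S_{\alpha,0}$. All other terms have $\sigma^{\alpha'}\ge\Lambda^{1/4}$. By Eq.~(\ref{expand}), the whole expression is within $\mathsf p\Lambda^{1/4}$ of $\mathbf T^\omega$. The remaining factor $e^{\Delta_\omega^*}$ has norm at most $\mathsf p$ on $\cF_K$, since its series terminates. By Eq.~(\ref{nohub}) with $E=e^{\Delta_\omega}-1$, truncated at degree $k$, it moves $\mathbf T^\omega$ by at most $\mathsf p$. Hence $\|e^{\phi_\omega^*}\mathbf S-\mathbf T^\omega\|\le\mathsf p\Lambda^{1/4}$, and Lemma~2 gives
\[
\sum_im_i\,\E_\omega\big(Q_i-W_\omega T_i^\omega\big)^2\le\mathsf p\Lambda^{1/2}\qquad\text{for every }\omega .
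\]
The map $f\mapsto R_i^\omega(f)^{1/2}$ is $(1+1/\eta)^{1/2}$-Lipschitz in $L^2(\pi_p)$. Combining this with Eq.~(\ref{gd}) and the Cauchy--Schwarz inequality,
\[
\sum_im_i\big[R_i^\omega(Q_i)-R_{i,k}^\omega\big]\le\eta^2\Lambda+Cd^C\Lambda^{3/4}.
\]
Taking $b=1/(8C)$ and $\Lambda_0$ large gives Eq.~(\ref{claim}). This completes the proof of the theorem.\done

\medskip
In an experiment the correlations must be estimated from $N$ independent trials $X^1,\dots,X^N$. Let $\hat H_K$ be Eq.~(\ref{Hk}) evaluated at the empirical correlations, and put $B_N=(n+1)^{2K+1}\ln(N+1)/N$. For every law $P$,
\begin{equation}
\E|\hat H_K-H|\le(H_K-H)+2B_N+\frac2N+\frac{n+2}{\sqrt N}.
\label{sample}
\end{equation}
The proof is by the method of types \cite{csiszar}. There are at most $e^{NB_N}$ tables of empirical correlations of order at most $2K+1$. Consider the uniform law on the data sets with a given table. Its average one-trial marginal has that table as its correlations, and hence has entropy at most $\hat H_K$. By subadditivity there are at most $e^{N\hat H_K}$ such data sets.

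With $\tilde H=-N^{-1}\sum_j\ln P(X^j)$, it follows that $\E\exp[N(\tilde H-\hat H_K-B_N)]\le1$. So $\E(\tilde H-\hat H_K)_+\le B_N+1/N$. Concavity gives $\E\hat H_K\le H_K$, and $\E\tilde H=H$. Therefore $\E|\hat H_K-\tilde H|\le H_K-H+2B_N+2/N$. Finally, $-\ln P(X)$ exceeds $n\ln2+x$ with probability at most $e^{-x}$, so $\Var\tilde H\le(n+2)^2/N$. This proves Eq.~(\ref{sample}).

Under the assumptions of the theorem, with $\epsilon,M,F$ fixed and $\Lambda\ge1$, a mean error of $2\epsilon\Lambda$ is thus reached with $n^{O(K)}$ trials. The computation is also polynomial. Each $R_{i,K}$ requires one linear system of size at most $(n+1)^K$. It is non-increasing in $c$, and by Jensen's inequality in $p$. The integrand of Eq.~(\ref{Hk}) lies between $0$ and $[(1+c)(1+(1-p)c)]^{-1}$, so a quadrature grid of polynomial size suffices. The states are never estimated and the trials are never clustered. Fitting polynomials to the pooled data is enough, because those of Eq.~(\ref{Q}) are among the candidates.

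One might expect the theorem to allow $e^{o(\Lambda)}$ states, since the state would then still carry negligible entropy. This is false. Fix an order $s$. By Carath\'eodory's theorem, some law on $\{\frac14,\frac34\}^n$ with at most $(n+1)^s$ atoms has the same multilinear moments up to order $s$ as the uniform law. Let each atom be a state in which the bins fire independently with the listed probabilities. Every state satisfies (i)--(iii) with $m_i=3$, $M=12$ and $F=1$. Up to order $s$ the mixture has the correlations of $n$ fair coins, yet its entropy is lower by at least $0.13\,n-s\ln(n+1)$. (Related low entropy constructions appear in \cite{albanna}.) No fixed order can therefore accommodate every polynomial number of states.

Our constants are far from practical: $K$ is very large and $b$ very small, and we do not know their best values. The result concerns how the problem scales. Within assumptions (i)--(iv), lengthening the window, refining the bins, adding cells and introducing unobserved states do not raise the order of correlation needed to obtain the entropy per spike.

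\end{document}
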